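# Optimal partial measurements of smooth graph signals: a formula on paths and uncomputability on expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of the $T$ vertices of a graph carries a vector in $\mathbb R^n$, and these vectors have small quadratic variation. We may take $\alpha nT$ linear measurements of norm at most one, each involving a single vertex. We ask how small the worst-case error can be for the best measurements and the best estimator.

We show that there are absolute constants $\alpha<1$ and $\varepsilon>0$ such that, when $n$ is unrestricted and the noise is weak or absent, no algorithm approximates this optimum within a factor $1+\varepsilon$, even for 12-regular expanders. On related graphs, a constant gap persists with at most one measurement per vertex and, without noise, for random and adaptive measurements. The reduction starts from the undecidability of gapped quantum 3-colouring.

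For the path, in contrast, we find an explicit ceiling on the eigenvalue that controls penalized least squares, valid for every $n$, design and penalty. Equally spaced coordinate readings attain it when $1/\alpha$ is an odd divisor of $T$, and in that case we obtain the exact optimal error under bounded noise.

## 1 Introduction

Let $G=([T],\mathcal E)$ be a connected graph with an unknown vector $x_t\in\mathbb R^n$ at each vertex. Tyagi (2025) studied the recovery of these vectors from
$$y_t=C_tx_t+\eta_t,\qquad C_t\in\mathbb R^{m_t\times n},$$
where each $C_t$ may have a large null space. Write $x,y,\eta$ for the stacked vectors and $C$ for the block-diagonal matrix with blocks $C_t$. Let $M$ be the Kronecker product of the incidence matrix of $G$ with $I_n$. The signal is assumed to satisfy
$$\|Mx\|_2^2=\sum_{\{s,t\}\in\mathcal E}\|x_s-x_t\|_2^2\le S, \tag{1.1}$$
and is estimated by
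$$\widehat x_\mu\in\operatorname*{argmin}_z\ \|y-Cz\|_2^2+\mu\|Mz\|_2^2. \tag{1.2}$$
Tyagi's error bounds rest on a lower bound for
$$\lambda(\mu,C):=\lambda_{\min}(\mu M^\top M+C^\top C).$$

On bounded-degree expanders with a constant fraction of the signal measured, that bound has the right order for suitable designs, so only its constant can be improved. On the path it is of order $\mu/T^2$, and the rank-deficient case was left open. This raises one question for both kinds of graph: *for a given number of measurements, how large can $\lambda(\mu,C)$ be, and how small can the error of any estimator be?*

### 1.1 Contributions of the paper

1. Theorem 1 converts a Turing machine into a 12-regular expander. If the machine halts, then in some dimension there is a design for which (1.2) has small error under weak noise. Otherwise, every estimator and every design within the same budget is worse by a fixed factor, in every dimension. Hence no computable bound is sharp to within that factor (Corollary 1).

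2. A constant gap remains with at most one measurement per vertex, on an arbitrarily small fraction of the vertices (Corollary 2). Without noise, it also remains when the signal is fixed first and the measurements are random or adaptive (Theorem 3). Both results use modified graphs.

3. Theorem 2 gives an explicit ceiling on $\lambda(\mu,C)$ for the path, over all designs with rows of norm at most one. It is attained whenever $nT/\sum_tm_t$ is an odd divisor of $T$ larger than one. Corollary 3 turns it into a minimax lower bound under bounded noise, which is exact in the same cases.

The factor in Theorem 1 is close to one, and we do not evaluate it. The theorem concerns sharp constants rather than rates. It does not cover strong noise, or designs restricted to pairwise differences.

### 1.2 Related work

#### 1.2.1 Error bounds for graph signals

Kirichenko and van Zanten (2018) proved minimax lower bounds for fully observed scalar signals. Chen et al. (2016) compared the rates of several sampling strategies. For a given design and bounded noise, the exact minimax error is due to Melkman and Micchelli (1979); see Foucart et al. (2023) for graph signals. We study the optimum of such errors over vector-valued designs.

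#### 1.2.2 Choosing the measurements

For $n=1$ and no noise, the problem is to maximize the smallest eigenvalue of a grounded Laplacian. Wang et al. (2021) proved this NP-hard, by observing that on a cubic graph the eigenvalue equals three exactly when the measured vertices form a vertex cover. This is the closest precedent for Theorem 1, and Section 4.3 uses a subspace version of their observation. With unrestricted $n$, hardness of exact optimization becomes impossibility of approximation.

Shahbaz et al. (2024) studied the placement of scalar diagonal perturbations of the path Laplacian. Exner (2019) considered scalar point interactions on a loop and, in the repulsive case, proved equal spacing optimal at weak and at strong coupling. Theorem 2 allows every coupling and non-commuting matrices $C_t^\top C_t$. Its proof uses matrix Prüfer phases, a standard tool of oscillation theory (e.g., Schulz-Baldes, 2007).

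#### 1.2.3 Undecidability

Our starting point is a theorem of Culf and Mastel (2024), see also Harris (2024), which builds on $\mathrm{MIP}^*=\mathrm{RE}$ (Ji et al., 2020; Dong et al., 2024). Graphs labelled by projections that are orthogonal along edges appear in Mančinska and Roberson (2016). Mančinska et al. (2025) proved gapped undecidability for the related independent set games.

Three devices in our reduction are borrowed:

- Degree reduction by expanders is due to Papadimitriou and Yannakakis (1991). Culf et al. (2025) used it for operator assignments.
- Superimposing an expander of harmless constraints follows Dinur (2007).
- Rounding almost orthogonal projections is standard (e.g., Kim et al., 2018).

To our knowledge, the connection with graph signal estimation is new.

### 1.3 Outline

Section 2 states the results for fixed designs, and Section 3 treats random and adaptive designs. Theorems 1 and 2 are proved in Sections 4 and 5. The remaining proofs are in the appendices.

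## 2 Problem setup and main results

### 2.1 Notation

We write $\|\cdot\|_2$ for the Euclidean and spectral norms. For an $n\times n$ matrix $X$, let $\operatorname{tr}X=\operatorname{Tr}(X)/n$ and $\|X\|_{\rm hs}^2=\operatorname{tr}(X^*X)$. Projections are always orthogonal, so $\|QQ'\|_{\rm hs}^2=\operatorname{tr}(QQ')$. A matrix indexed by vertices acts on signals through its Kronecker product with $I_n$. Constants in $\lesssim$ and $O(\cdot)$ are absolute unless stated otherwise.

### 2.2 Problem setup and preliminaries

A *design* is a block-diagonal matrix $C$ whose rows have norm at most one. It has $m=\sum_tm_t$ rows and *rate* $m/(nT)$. Fix $S>0$. For $\eta\sim\mathcal N(0,\sigma^2I_m)$ with $\sigma\ge0$, the minimax risk of $C$ is
$$\mathcal R(C):=\inf_{\widehat x}\ \sup_{\|Mx\|_2^2\le S}\mathbb E\|\widehat x-x\|_2^2 .$$
When $m<nT$, the smoothest signal that the design cannot see determines
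$$\lambda_0(C):=\min\{\|Mx\|_2^2:\ Cx=0,\ \|x\|_2=1\}.$$
The following standard facts are proved in Appendix A.

**Proposition 1.** *Let $m<nT$ and $\mu>0$.*

1. *We have $\lambda(\mu,C)\le\mu\lambda_0(C)$, and $\lambda(\mu,C)/\mu\to\lambda_0(C)$ as $\mu\to0$.*
2. *For every $\sigma\ge 0$, $\mathcal R(C)\ge S/\lambda_0(C)$.*
3. *If (1.1) holds and $\lambda(\mu,C)>0$, then $\mathbb E\|\widehat x_\mu-x\|_2^2\le(\mu S+\sigma^2m)/\lambda(\mu,C)$.*

### 2.3 Main result for expanders

**Theorem 1.** *There are absolute rational constants $\alpha\in(2/3,3/4)$ and $\gamma,\varepsilon\in(0,1/10)$, and an algorithm that maps each Turing machine to a simple 12-regular graph $G$ with Fiedler eigenvalue at least $\gamma$, such that the following holds.*

1. *If the machine halts on the empty input, then for some $n$ there is a design, with at most $\alpha n$ orthonormal rows at each vertex, such that*
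$$\lambda(\mu,C)\ge12(1-\varepsilon)\mu\qquad\text{for all }0<\mu\le\varepsilon/36 .$$
2. *If it does not halt, then for every $n$ and every design of rate at most $\alpha$,*
$$\lambda_0(C)\le12(1-4\varepsilon).$$

To express this in terms of risk, fix $\nu\in[0,\varepsilon^2/36]$, let $\sigma^2=\nu S/(nT)$, and define
$$\rho(G):=\inf_{n\ge1}\ \inf_{C\text{ of rate}\le\alpha}\ \mathcal R(C)/S .$$
Let $\mathcal G$ be the class of 12-regular graphs with Fiedler eigenvalue at least $\gamma$. All corollaries are proved in Appendix B.

**Corollary 1 (No sharp bound).**

1. *No algorithm returns, for every $G\in\mathcal G$, a rational number in $[\rho(G),(1+\varepsilon)\rho(G)]$.*
2. *Suppose a program lists valid rational lower bounds on $\rho$ for graphs in $\mathcal G$. Then for some $G\in\mathcal G$, every listed bound is below $\rho(G)/(1+\varepsilon)$.*
3. *For every computable $f:\mathbb N\to\mathbb N$ there is a $G\in\mathcal G$ with the following property. Suppose $\mathbb R^n$ is an orthogonal sum of subspaces of dimension at most $f(T)$, each row of $C$ lies in one of them, and $C$ has rate at most $\alpha$. Then $\mathcal R(C)>(1+\varepsilon)\rho(G)S$.*

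Part 2 applies, for instance, to any computable hierarchy of semidefinite relaxations. Part 3 includes all designs that read single coordinates. It also shows that the dimension needed to approach the optimum has no computable bound in terms of $T$.

**Remark 1 (Only the constant is at stake).** Let $G\in\mathcal G$ and measure $\lfloor\alpha T\rfloor$ vertices completely. Lemma 1 of Tyagi (2025) gives $\lambda(\mu,C)\gtrsim\mu$ for $\mu\le1$. Every design with $m<nT$ has $\lambda(\mu,C)\le24\mu$. So on $\mathcal G$ that lemma is within a constant factor of the optimum, and no computable refinement brings the factor down to $1+\varepsilon$.

Next, let $G^{(k)}$ be obtained from $G$ by enlarging each vertex $t$ to a clique of $k$ vertices, one of which is $t$. Different cliques are joined only by the original edges.

**Corollary 2 (One measurement per vertex).** *There is an absolute $k_0$ such that the following holds for the graph $G$ of Theorem 1 and all $k\ge k_0$.*

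1. *If the machine halts, place each row of $C_t$ at any vertex of the clique of $t$. The resulting design $C'$ on $G^{(k)}$ satisfies $\lambda(\mu,C')\ge12(1-2\varepsilon)\mu/k$ for $\mu=\varepsilon/36$.*
2. *Otherwise, for every $n$, every design $C'$ on $G^{(k)}$ with at most $\alpha nT$ rows has $\lambda_0(C')\le12(1-4\varepsilon)/k$.*

For $k\ge n$, the rows in part 1 can be placed at distinct vertices. At most a fraction $\alpha n/k$ of the vertices is then measured, each of them once.

### 2.4 Main result for paths

For real $\ell>1$ and $\mu>0$, let $\omega_\ell\in(0,\pi/\ell)$ be the unique solution of
$$2\mu\sin\omega\,\tan(\ell\omega/2)=1, \tag{2.1}$$
and put $\Lambda_\ell(\mu):=2\mu(1-\cos\omega_\ell)$.

**Theorem 2.** *Let $G$ be the path on $T\ge2$ vertices, and let $n\ge1$, $\ell>1$ and $\mu>0$.*

1. *Every design of rate at most $1/\ell$ satisfies $\lambda(\mu,C)\le\Lambda_\ell(\mu)$.*
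2. *If $\ell$ is an odd divisor of $T$, equality holds for the design that reads all coordinates at the vertices $t\equiv(\ell+1)/2\pmod\ell$.*
3. *Let $\ell\ge2$ be any integer. Read each coordinate along some residue class modulo $\ell$, and once more at both ends of the path. Then $\lambda(\mu,C)\ge\Lambda_\ell(\mu)$.*

For example, take $\ell=n\ge2$. Reading the coordinates in rotation, one per vertex, with $2n$ extra readings at the ends, gives an eigenvalue at least as large as that of any design with $T$ rows.

**Corollary 3 (Optimal error on the path).** *Let $C$ have rate at most $1/\ell$ on the path, and let $\delta\ge0$. Every estimator satisfies*
$$\sup_{\|Mx\|_2^2\le S,\ \|\eta\|_2\le\delta}\|\widehat x-x\|_2^2\ \ge\ \inf_{0<\omega<\pi/\ell}\frac{S+2\delta^2\sin\omega\tan(\ell\omega/2)}{2(1-\cos\omega)} .$$
*If $\ell$ is an odd divisor of $T$, the right side is the minimax error of the design in Theorem 2(2).*

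**Remark 2 (Gaussian noise).** The proof of Theorem 1 of Tyagi (2025) accepts any lower bound on $\lambda(\mu,C)$, and $\Lambda_n(\mu)$ does not depend on $T$. Fix $n$, $\sigma$ and the confidence level. For the rotating design and $\mu\ge1$, that proof then gives squared error $O(\mu S+T/\sqrt\mu+1)$, and hence weak consistency when $S=o(T)$. This answers the question in Remark 2 of that paper for this design. We do not determine the exact Gaussian risk.

## 3 Random and adaptive measurements

In $\mathcal R(C)$, the worst signal may depend on the design. This matters in Theorem 1, whose second part uses a signal in the null space of $C$. We now fix the signal first and average over the measurements.

A *procedure* chooses single-vertex linear measurements one at a time, as measurable functions of earlier outcomes and of independent randomness. It then outputs an estimate.

**Theorem 3.** *Let $\sigma=0$. There are absolute constants $\rho_0,\varepsilon'>0$, and an algorithm that maps each Turing machine to a connected graph on $T'$ vertices, such that the following holds.*

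1. *If the machine halts, then for some $n$ there are a random non-adaptive design, with at most $2n/3$ rows per vertex, and a linear estimator such that $\mathbb E\|\widehat x-x\|_2^2\le\rho_0\|Mx\|_2^2$ for every $x$.*
2. *Otherwise, for every $n$, every procedure that takes at most $2nT'/3$ measurements satisfies*
$$\sup_{\|Mx\|_2^2\le S}\mathbb E\|\widehat x-x\|_2^2\ge(1+\varepsilon')\rho_0S .$$

The graphs resemble stars, with a bounded number of hubs joined to a bounded number of copies of the graph from Theorem 1. The proof, in Appendix C, expands the risk to second order in the inverse degree. The halting problem appears in the second-order coefficient.

## 4 Proof of Theorem 1

Let $\Gamma=(V,\mathcal F)$ be a loopless multigraph with at least one edge. A *quantum assignment* gives each $v\in V$ three projections $\Pi_{v,i}$, $i\in\mathbb Z_3$, on a common space $\mathbb C^d$, with $\sum_i\Pi_{v,i}=I$. Define
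$$\operatorname{def}(\Gamma):=\inf\ \frac1{|\mathcal F|}\sum_{\{v,w\}\in\mathcal F}\sum_i\operatorname{tr}(\Pi_{v,i}\Pi_{w,i}),$$
where the infimum is over all $d$ and all assignments. The number $|\mathcal F|(1-\operatorname{def}(\Gamma))$ is known as the non-commutative Max-3-Cut of $\Gamma$.

**Theorem A** (Culf and Mastel, 2024; see also Harris, 2024). *There are an absolute $\kappa>0$ and an algorithm that maps each Turing machine to a multigraph $\Gamma$, such that $\operatorname{def}(\Gamma)=0$ if the machine halts and $\operatorname{def}(\Gamma)\ge\kappa$ otherwise.*

A version with probability weights on the edges gives this one, by rounding the weights to multiplicities and decreasing $\kappa$. We do not assume that the infimum is attained.

The next lemma recasts Theorem A in terms of one projection per vertex. That projection will describe the null space of $C_t$.

**Lemma 1.** *There are absolute rational constants $\gamma\in(0,1/10)$ and $c_0\in(0,1/6)$ with the following property. From $\Gamma$ one can compute a simple 12-regular graph $G=([T],\mathcal E)$ with Fiedler eigenvalue at least $\gamma$, and a partition of $[T]$ into triangles, called cells, such that the following holds.*

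1. *If $\operatorname{def}(\Gamma)=0$, then for every $\zeta>0$ there are $n$ and projections $Q_t$ of rank $n/3$ on $\mathbb R^n$ that sum to $I$ on each cell and satisfy $\operatorname{tr}(Q_sQ_t)\le\zeta$ on each edge.*
2. *If $\operatorname{def}(\Gamma)\ge\kappa$, then for every $n$, all projections $Q_t$ on $\mathbb R^n$, of any ranks, satisfy*
$$\Phi:=\frac T3-\sum_t\operatorname{tr}Q_t+3\sum_{\{s,t\}\in\mathcal E}\operatorname{tr}(Q_sQ_t)\ \ge\ c_0T. \tag{4.1}$$

### 4.1 Constructing the graph

For every even order at least four, there is a simple cubic graph with Fiedler eigenvalue at least an absolute $\gamma_1>0$. For large orders this follows from Bollobás (1988) and Cheeger's inequality; for the remaining orders any connected cubic graph will do. We call these graphs cubic expanders and find them by exhaustive search.

Delete the isolated vertices of $\Gamma$ and replace each edge by four parallel copies. This preserves $\operatorname{def}(\Gamma)$ and makes all degrees even and at least four. Let $H_v$ be the set of half-edges at $v$, and put a cubic expander on each $H_v$.

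The *core* of $G$ has a vertex $(h,i)$ for each half-edge $h$ and each $i\in\mathbb Z_3$. It has three kinds of edges:

- The three vertices $(h,i)$ form a triangle, which is a cell.
- If $h,h'$ are adjacent in the expander on $H_v$, then $(h,i)\sim(h',j)$ for all $i\ne j$.
- If $h,h'$ are the halves of one edge of $\Gamma$, then $(h,i)\sim(h',i)$ for all $i$.

The core is 9-regular and has $6|\mathcal F|$ vertices.

Define a graph $J$ on $\mathbb Z_3\times\mathbb Z_7$ as follows. Join two vertices when both coordinates differ. Then delete the edges from the *root* $(0,1)$ to $(1,0)$ and $(2,0)$, and join $(1,0)$ to $(2,0)$. The root has degree 10 and the other twenty vertices have degree 12, so $J$ is connected. The first coordinate is a proper 3-colouring. The triangles $\{(0,j),(1,j+1),(2,j+2)\}$ partition $J$ and are its cells.

Take an auxiliary cubic expander $X$ on the core vertices. For each edge $\{s,t\}$ of $X$, add a new copy of $J$ and join its root to $s$ and $t$. The edges of $X$ themselves are not added. The resulting graph $G$ is simple and 12-regular, with $T=195|\mathcal F|$.

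To check expansion, let $f$ be a real function on $G$, shifted to have mean zero on the core, and let $q(f)$ be its quadratic variation. Each edge of $X$ corresponds to its own path of length two, so
$$\gamma_1\sum_{t\in\text{core}}f_t^2\le2q(f).$$
Each vertex $u$ of a copy of $J$ reaches a core neighbour $s$ of the root in at most 21 steps. Hence $f_u^2\le2f_s^2+42q_J(f)$, where $q_J$ counts only the edges meeting that copy. Each core vertex meets three copies, so summation gives $\|f\|_2^2\lesssim q(f)$. The Fiedler eigenvalue is therefore at least an absolute constant.

### 4.2 Proof of Lemma 1

**Part 1.** Choose an assignment with $\sum_{\{v,w\}}\sum_i\operatorname{tr}(\Pi_{v,i}\Pi_{w,i})\le\zeta$. For $h\in H_v$, set
$$Q_{(h,i)}=\Pi_{v,i}\oplus\Pi_{v,i+1}\oplus\Pi_{v,i+2},$$
regarded as a real projection on $\mathbb C^{3d}=\mathbb R^n$ with $n=6d$. These projections have rank $n/3$ and satisfy the requirements on the core.

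At a root joined to $s$ and $t$, the ranges of $Q_s$ and $Q_t$ span at most $2n/3$ dimensions. Choose a subspace of dimension $n/3$ orthogonal to both, and split its orthogonal complement into two orthogonal halves. Assign these three subspaces to the colours $0,1,2$ of that copy of $J$. On every edge outside the core, $Q_sQ_t=0$.

**Part 2.** For a cell $\Delta$, let $R_\Delta=I-\sum_{t\in\Delta}Q_t$. Expanding the square gives
$$\|R_\Delta\|_{\rm hs}^2=1-\sum_{t\in\Delta}\operatorname{tr}Q_t+2\sum_{\{s,t\}\subset\Delta}\operatorname{tr}(Q_sQ_t).$$
Summing over the $T/3$ cells, we obtain
$$\sum_\Delta\|R_\Delta\|_{\rm hs}^2+\sum_{\{s,t\}\in\mathcal E}\|Q_sQ_t\|_{\rm hs}^2\le\Phi. \tag{4.2}$$

We first round the projections $Q_0,Q_1,Q_2$ of each core cell $\Delta$ to projections that sum to $I$. Put $\Pi_0=Q_0$ and $Y=(I-Q_0)Q_1(I-Q_0)$. Since $Q_1-Y=Q_0Q_1+(I-Q_0)Q_1Q_0$, we have
$$\|Q_1-Y\|_{\rm hs}\le2\|Q_0Q_1\|_{\rm hs}.$$
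Let $\Pi_1$ be the spectral projection of $Y$ for $[1/2,1]$. It is orthogonal to $\Pi_0$. Among all projections $\Pi$, it minimizes $\|\Pi-Y\|_{\rm hs}^2=\operatorname{tr}Y^2+\operatorname{tr}(\Pi(I-2Y))$. Comparing with $\Pi=Q_1$ gives $\|\Pi_1-Q_1\|_{\rm hs}\le4\|Q_0Q_1\|_{\rm hs}$. Finally, $\Pi_2=I-\Pi_0-\Pi_1$ satisfies $\Pi_2-Q_2=R_\Delta-(\Pi_1-Q_1)$. By (4.2),
$$\sum_{t\in\text{core}}\|\Pi_t-Q_t\|_{\rm hs}^2\lesssim\Phi .$$

Any four projections satisfy
$$\|\Pi\Pi'\|_{\rm hs}\le\|QQ'\|_{\rm hs}+\|\Pi-Q\|_{\rm hs}+\|\Pi'-Q'\|_{\rm hs}. \tag{4.3}$$
Since degrees are bounded, it follows that
$$\sum_{\text{core edges }\{s,t\}}\operatorname{tr}(\Pi_s\Pi_t)\lesssim\Phi. \tag{4.4}$$

For two half-edges $h,h'$, set
$$d(h,h')^2:=\sum_i\|\Pi_{(h,i)}-\Pi_{(h',i)}\|_{\rm hs}^2=2\sum_{i\ne j}\operatorname{tr}(\Pi_{(h,i)}\Pi_{(h',j)}).$$
This is a squared Euclidean distance. The spectral gap of the expander on $H_v$ therefore gives
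$$\frac1{|H_v|}\sum_{h,h'\in H_v}d(h,h')^2\le\frac2{\gamma_1}\sum_{\text{edges }\{h,h'\}\text{ in }H_v}d(h,h')^2 .$$
By averaging and (4.4), there are representatives $h_v\in H_v$ with
$$\sum_v\sum_{h\in H_v}d(h,h_v)^2\lesssim\Phi.$$

Give $v$ the projections $\Pi_{v,i}:=\Pi_{(h_v,i)}$. On each edge of $\Gamma$, use (4.3) to compare these with the projections of its two half-edges. Then (4.4) yields
$$\kappa|\mathcal F|\le\sum_{\{v,w\}\in\mathcal F}\sum_i\operatorname{tr}(\Pi_{v,i}\Pi_{w,i})\lesssim\Phi .$$
Since $T=195|\mathcal F|$, this proves (4.1). ∎

### 4.3 From projections to designs

Apply Lemma 1 to the multigraph of Theorem A, and set
$$\alpha=\frac23+\frac{c_0}2,\qquad\varepsilon=\frac{c_0}{288}.$$
Let $A$ be the adjacency matrix of $G$, so that $M^\top M=12I-A$ and $\|A\|_2=12$.

**The machine halts.** Choose $\zeta$ with $12\sqrt\zeta\le c_0/2$ and $\zeta^{1/4}\le\varepsilon/2$, and take $Q_t$ from Lemma 1(1). The overlaps are small in trace. We make them small in spectral norm by measuring a few more directions.

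The positive semidefinite matrix $Y_t=Q_t(\sum_{s\sim t}Q_s)Q_t$ has $\operatorname{tr}Y_t\le12\zeta$. So at most $12\sqrt\zeta\,n$ of its eigenvalues exceed $\sqrt\zeta$. Let $U_t$ be the span of its eigenvectors that lie in the range of $Q_t$ and have eigenvalue at most $\sqrt\zeta$. Then $\dim U_t\ge(1-\alpha)n$. For adjacent $s,t$ and unit vectors $a\in U_s$, $b\in U_t$,
$$|\langle a,b\rangle|\le\|Q_sb\|_2\le\zeta^{1/4}\le\varepsilon/2.$$

Take the rows of $C_t$ to be an orthonormal basis of $U_t^\perp$. Write $x=u+v$ with $u_t\in U_t$ and $v_t\perp U_t$. Then
$$x^\top Ax\le12\Big(\frac\varepsilon2\|u\|_2^2+2\|u\|_2\|v\|_2+\|v\|_2^2\Big)\le12\varepsilon\|u\|_2^2+\frac{36}\varepsilon\|v\|_2^2 .$$
For $\mu\le\varepsilon/36$, this gives
$$\mu\|Mx\|_2^2+\|Cx\|_2^2=12\mu\|x\|_2^2-\mu x^\top Ax+\|v\|_2^2\ge12(1-\varepsilon)\mu\|x\|_2^2 .$$

**The machine does not halt.** Let $C$ have rate at most $\alpha$, and let $Q_t$ project onto the null space of $C_t$. Then $\sum_t\operatorname{tr}Q_t\ge(1/3-c_0/2)T$. There are $6T$ edges, so by (4.1) some edge has $\operatorname{tr}(Q_sQ_t)\ge c_0/36$. On that edge,
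$$\|Q_sQ_t\|_2\ge\sqrt{c_0}/6\ge48\varepsilon.$$
Hence there are unit vectors $a,b$ with $C_sa=0$, $C_tb=0$ and $\langle a,b\rangle\ge48\varepsilon$. Put $x_s=a$, $x_t=b$, and zero elsewhere. Then $Cx=0$ and
$$\frac{\|Mx\|_2^2}{\|x\|_2^2}=12-\langle a,b\rangle\le12(1-4\varepsilon).\qquad∎$$

## 5 Proof of Theorem 2

On $(0,\pi/\ell)$, the logarithmic derivative of $\sin\omega\tan(\ell\omega/2)$ is $\cot\omega+\ell/\sin(\ell\omega)$. It is positive because $\sin(\ell\omega)\le\ell\sin\omega$. The function therefore increases from $0$ to $\infty$, and (2.1) has a unique solution.

### 5.1 Upper bounding the smallest eigenvalue

Suppose $\lambda(\mu,C)>\Lambda_\ell(\mu)$. Then for some $\omega\in(\omega_\ell,\pi/\ell)$,
$$M^\top M+\mu^{-1}C^\top C-2(1-\cos\omega)I\succ0 .$$
This matrix is block tridiagonal with off-diagonal blocks $-I$. Its successive Schur complements are $Z_1,\dots,Z_{T-1},Z_T-I$, where
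$$Z_0=I,\qquad Z_t=2\cos\omega\,I-Z_{t-1}^{-1}+\mu^{-1}C_t^\top C_t . \tag{5.1}$$
Thus every $Z_t$ is positive definite, and $Z_T\succ I$. Define the increasing function
$$\phi(z)=\arctan\frac{z-\cos\omega}{\sin\omega},\qquad z\in\mathbb R.$$
We follow $\operatorname{Tr}\phi(Z_t)$ through the two operations in (5.1).

*Moving to the next vertex.* Let $z>0$ and $\theta=\phi(z)$, so that $z=\cos(\theta-\omega)/\cos\theta$. Positivity of $z$ forces $\theta-\omega\in(-\pi/2,\pi/2)$. Moreover,
$$2\cos\omega-\frac1z=\frac{\cos(\theta-2\omega)}{\cos(\theta-\omega)}.$$
Hence $\phi(2\cos\omega-1/z)=\phi(z)-\omega$. So the map $Z\mapsto2\cos\omega\,I-Z^{-1}$ lowers $\operatorname{Tr}\phi(Z)$ by exactly $n\omega$.

*Adding one measurement.* Add $cc^\top/\mu$, with $\|c\|_2\le1$, to a symmetric matrix. Its ordered eigenvalues move from $z_i$ to $z_i'\ge z_i$. By interlacing, the intervals $[z_i,z_i']$ have disjoint interiors. By the trace, their total length is at most $1/\mu$. The derivative $\phi'$ is symmetric about $\cos\omega$ and decreases away from it, so its integral over these intervals is at most its integral over the centred interval of length $1/\mu$. Thus $\operatorname{Tr}\phi$ rises by at most $2\arctan\frac1{2\mu\sin\omega}$.

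There are $T$ moves and $m\le nT/\ell$ measurements. Therefore
$$0<\operatorname{Tr}\phi(Z_T)-\operatorname{Tr}\phi(I)\le-nT\omega+\frac{2nT}\ell\arctan\frac1{2\mu\sin\omega}.$$
This says that $2\mu\sin\omega\tan(\ell\omega/2)<1$, contradicting $\omega>\omega_\ell$. Part 1 follows.

### 5.2 Attaining the bound

The designs in parts 2 and 3 separate over coordinates, so we may take $n=1$. Write $\Lambda=\Lambda_\ell(\mu)$. Let $\psi$ be the $\ell$-periodic sequence with
$$\psi(j)=\cos(\omega_\ell(j-\ell/2)),\qquad0\le j\le\ell.$$
It is positive, with minimum $\psi(0)$. It satisfies
$$\mu\big(2\psi(j)-\psi(j-1)-\psi(j+1)\big)+\mathbf 1_{\{\ell\mid j\}}\psi(j)=\Lambda\psi(j),\qquad j\in\mathbb Z,$$
where the case $\ell\mid j$ is exactly (2.1). By concavity and symmetry on $[0,\ell]$,
$$\mu|\psi(j+1)-\psi(j)|\le\mu(\psi(1)-\psi(0))=\tfrac12(1-\Lambda)\psi(0)\le\psi(0). \tag{5.2}$$

Suppose the periodic readings are at $t\equiv t_0$. Put $f(t)=\psi(t-t_0)$ and $H=\mu M^\top M+C^\top C$. Then $Hf=\Lambda f$ at interior vertices. At the two ends, the missing edges contribute the additional terms $\mu(f(0)-f(1))$ and $\mu(f(T+1)-f(T))$. In part 2 these vanish. In part 3 the extra readings add $f(1)$ and $f(T)$, which compensate for them by (5.2).

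In both cases $Hf\ge\Lambda f$ entrywise. The off-diagonal entries of $H$ are non-positive, so its smallest eigenvalue has a non-negative eigenvector. Pairing with that eigenvector gives $\lambda(\mu,C)\ge\Lambda$. In part 2 the rate is exactly $1/\ell$, so part 1 gives equality. ∎

## Appendix A. Proof of Proposition 1

Restricting the Rayleigh quotient to the null space of $C$ gives $\lambda(\mu,C)\le\mu\lambda_0(C)$. A unit minimizer $x_\mu$ therefore has $\|Cx_\mu\|_2^2\le\mu\lambda_0(C)$, so its limit points as $\mu\to0$ lie in that null space. Since $\lambda(\mu,C)/\mu\ge\|Mx_\mu\|_2^2$, the limit in part 1 follows.

If $Cx=0$, the signals $x$ and $-x$ give the same distribution of data. One of them therefore has risk at least $\|x\|_2^2$. Maximizing under (1.1) proves part 2.

For part 3, let $H=\mu M^\top M+C^\top C$ and $e=\widehat x_\mu-x$. The normal equations and Cauchy–Schwarz give
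$$e^\top He=\langle Ce,\eta\rangle-\mu\langle Me,Mx\rangle\le(e^\top He)^{1/2}(\|\eta\|_2^2+\mu S)^{1/2}.$$
Hence $\lambda(\mu,C)\|e\|_2^2\le\|\eta\|_2^2+\mu S$. Take expectations. ∎

## Appendix B. Proofs of the corollaries

### B.1 Proof of Corollary 1

Put
$$\rho_-=\frac{1+\varepsilon}{12(1-\varepsilon)},\qquad\rho_+=\frac1{12(1-4\varepsilon)},$$
so that $\rho_+>(1+\varepsilon)\rho_-$. Apply Theorem 1 and Proposition 1 with $\mu=\varepsilon/36$, noting that $\sigma^2m\le\varepsilon\mu S$. We get $\rho(G)\le\rho_-$ if the machine halts and $\rho(G)\ge\rho_+$ otherwise. An algorithm as in part 1 would thus decide the halting problem.

For part 2, a listed bound above $\rho_-$ certifies that the machine does not halt. The non-halting machines cannot be enumerated, so one of them receives no such bound. Its graph has the stated property.

For part 3, fix $G$ and $n$. The existence of a design of rate at most $\alpha$ with $\lambda_0(C)>12(1-4\varepsilon)$ is a first-order statement about real numbers, so it is decidable by Tarski's theorem. If every halting machine had such a design with $n\le f(T)$, halting would be decidable. Take a halting machine that has none.

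A design as in part 3 is a direct sum of designs of dimension at most $f(T)$, and one summand has rate at most $\alpha$. So $\lambda_0(C)\le12(1-4\varepsilon)$, and $\mathcal R(C)\ge\rho_+S>(1+\varepsilon)\rho(G)S$. ∎

### B.2 Proof of Corollary 2

For part 2, pool the rows of each clique into a design $C$ on $G$. Restricting to signals that are constant on cliques gives $\lambda_0(C')\le\lambda_0(C)/k$. Now apply Theorem 1(2).

For part 1, write $x=\bar x+w$, where $\bar x$ is constant on each clique and $w$ has mean zero on each clique. Define a seminorm $p$ by
$$p(x)^2=\mu\sum_{\{s,t\}\in\mathcal E}\|x_s-x_t\|_2^2+\|C'x\|_2^2 .$$
The quadratic form to be bounded is $h^2=p(x)^2+\mu k\|w\|_2^2$. Put $\lambda=12(1-\varepsilon)\mu\le1$. Theorem 1(1) gives $p(\bar x)^2\ge\lambda\|\bar x\|_2^2/k$. Also $p(w)^2\le(24\mu+1)\|w\|_2^2\le2\|w\|_2^2$. Therefore
$$\|x\|_2\le\sqrt{k/\lambda}\,\big(p(x)+p(w)\big)+\|w\|_2\le\sqrt{k/\lambda}\,\Big(1+\frac3{\sqrt{\mu k}}\Big)h .$$
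Since $\mu$ is an absolute constant, the claim holds for all $k$ above an absolute $k_0$. ∎

### B.3 Proof of Corollary 3

For $\delta>0$, the theorem of Melkman and Micchelli (1979) states that the minimax squared error equals
$$\inf\{aS+b\delta^2:\ a,b\ge0,\ aM^\top M+bC^\top C\succeq I\}.$$
Both $M^\top M$ and $C^\top C$ are singular, so feasible $a,b$ are positive. With $\mu=a/b$, the value becomes
$$\inf_{\mu>0}\frac{\mu S+\delta^2}{\lambda(\mu,C)}.$$
For $\delta=0$, the same formula follows from Proposition 1. Apply Theorem 2, and use (2.1) to change the variable from $\mu$ to $\omega$. ∎

## Appendix C. Proof of Theorem 3

Let $G$ be the graph given by Theorem A and Lemma 1. Take $r$ disjoint copies of $G$ and call their $N=rT$ vertices *leaves*. Add $K$ *hubs*, each joined to every leaf, so that $T'=N+K$. Let $A$ be the adjacency matrix among the leaves, and put $\tau=1/(K+12)$. We will choose $\zeta$, then $K$, then $r$, as absolute constants.

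### C.1 The machine halts

**The design.** Start from the projections of Lemma 1(1). Independently for each copy of $G$, draw a Haar orthogonal matrix. Each cell of that copy independently uses this matrix with probability $1-\zeta$, and a fresh Haar matrix otherwise. Conjugate the three projections of the cell by its matrix, and call the results $Q_t$. At each leaf observe $P_tx_t$, where $P_t=I-Q_t$. The hubs are not measured.

The joint law is invariant under conjugation. Hence every product $X$ of these projections satisfies $\mathbb EX=(\mathbb E\operatorname{tr}X)I$. The numbers $q_{st}:=\mathbb E\operatorname{tr}(Q_sP_t)$ are symmetric, and
$$q_{st}\ge\frac{2\zeta}9\quad(s\ne t),\qquad q_{st}\ge(1-\zeta)^2\Big(\frac13-\zeta\Big)\ge\frac{1-5\zeta}3\quad(s\sim t).$$
Indeed, $q_{st}=1/3$ within a cell. Across cells, the first bound comes from the event that the cell of $s$ uses a fresh matrix. The second comes from the event that neither cell does.

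**Predicting the unobserved part.** For a symmetric matrix $w$ with zero diagonal, define
$$(\Psi u)_t=P_tu_t+Q_t\sum_sw_{ts}P_su_s .$$
For a fixed signal $u$ on the leaves, $\mathbb E\|u-\Psi u\|_2^2=u^\top Bu$, where
$$B_{ss'}=\tfrac13\mathbf 1_{\{s=s'\}}-2w_{ss'}q_{ss'}+\sum_tw_{ts}w_{ts'}\,\mathbb E\operatorname{tr}(P_sQ_tP_{s'}).$$
Take $w=\tau g+\tau^2g'$, where $g$ and $g'$ have zero diagonal and, for $s\ne t$,
$$g_{st}=\frac{A_{st}}{6q_{st}},\qquad g'_{st}=\frac{W_{st}}{2q_{st}},\qquad\text{with}\quad W_{ss'}=\sum_tg_{ts}g_{ts'}\,\mathbb E\operatorname{tr}(P_sQ_tP_{s'}).$$
The matrix $W$ is symmetric, and $g'$ cancels its off-diagonal entries. So
$$B=\tfrac13(I-\tau A)+\tau^2\operatorname{diag}(W)+R .$$
The entries of $R$ are $O_\zeta(\tau^3)$, where the subscript allows dependence on $\zeta$. They vanish unless the two leaves are within distance four in one copy of $G$. Thus $\|R\|_2=O_\zeta(\tau^3)$. Also
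$$W_{ss}=\sum_{t\sim s}\frac1{36q_{st}}\le\frac1{1-5\zeta}.$$
Using $I\preceq(I-\tau A)/(1-12\tau)$, we obtain
$$\mathbb E\|u-\Psi u\|_2^2\le\frac13\Big(1+\frac{3\tau^2}{1-5\zeta}+O_\zeta(\tau^3)\Big)\,u^\top(I-\tau A)u. \tag{C.1}$$

**Removing the mean.** Let $b$ be the mean of $x_t$ over the leaves, and let $u_t=x_t-b$ on the leaves. Then
$$\|Mx\|_2^2=\tau^{-1}u^\top(I-\tau A)u+N\sum_{\text{hubs }j}\|x_j-b\|_2^2, \tag{C.2}$$
and the first term is at least $K\|u\|_2^2$.

Estimate $b$ by $\widehat b=\frac3{2N}\sum_tP_tx_t$. The $P_t$ sum to $2I$ on each cell and $\sum_tu_t=0$, so
$$\widehat b-b=\frac3{2N}\sum_t\Big(P_t-\frac23I\Big)u_t .$$
The contributions of the $r$ copies are independent and centred. Cauchy–Schwarz within each copy gives $N\,\mathbb E\|\widehat b-b\|_2^2\le\|u\|_2^2/r$.

Output $\widehat b$ at the hubs and $\widehat b+\Psi(x-\widehat b)$ on the leaves. This is a linear function of the observations. By (C.2), the hubs contribute at most $4\|Mx\|_2^2/N$ to the risk. On the leaves, the error is $(I-\Psi)u$ minus $I-\Psi$ applied to the constant signal $\widehat b-b$. For large $K$ we have $\|I-\Psi\|_2\le1+\|w\|_2\le2$. Combining (C.1) and (C.2) gives
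$$\mathbb E\|\widehat x-x\|_2^2\le\Big[\frac\tau3\Big(1+\frac{3\tau^2}{1-5\zeta}+O_\zeta(\tau^3)\Big)+O(r^{-1/2})\Big]\|Mx\|_2^2. \tag{C.3}$$

### C.2 The machine does not halt

**A Gaussian prior.** Let $x$ vanish at the hubs and have law $\mathcal N(0,\Omega)$ on the leaves, where $\Omega=I+\tau A/2\succeq(1-6\tau)I$. Then
$$\mathbb E\|Mx\|_2^2=\tau^{-1}\operatorname{Tr}\big((I-\tau A)\Omega\big)=\tau^{-1}nN(1-6\tau^2).$$

Run any procedure. Let $P_t$ project onto the span of the rows it used at leaf $t$, and let $Q_t=I-P_t$. Write $P,Q$ for the corresponding block-diagonal matrices.

Given the internal randomness, each measurement is determined by earlier outcomes. By induction on the number of measurements, the posterior is the Gaussian law obtained by treating the chosen rows as fixed. Its covariance is
$$\Sigma=Q\Omega Q-Q\Omega P(P\Omega P)^\dagger P\Omega Q.$$
The diagonal blocks of $A$ vanish, so $\operatorname{Tr}(Q\Omega Q)=\operatorname{Tr}Q$. Also $P\Omega Q=\frac\tau2PAQ$, and the blocks of $PAQ$ are $P_sQ_t$ for adjacent $s,t$. With $\beta=\tau^2/(4(1-6\tau))$, it follows that
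$$\frac{\operatorname{Tr}\Sigma}n\ge\sum_t\operatorname{tr}Q_t-\beta\Big(12\sum_t\operatorname{tr}Q_t-2\sum_{\{s,t\}}\operatorname{tr}(Q_sQ_t)\Big),$$
where the last sum is over edges between leaves.

Write $\sum_t\operatorname{tr}Q_t=N/3+\xi$. The budget gives $\xi\ge-K$. Summing (4.1) over the copies gives $3\sum_{\{s,t\}}\operatorname{tr}(Q_sQ_t)\ge c_0N+\xi$. For large $K$, therefore,
$$\frac{\operatorname{Tr}\Sigma}n\ge\frac N3\big(1-(12-2c_0)\beta\big)+\Big(1-\frac{34}3\beta\Big)\xi\ge\frac N3\big(1-(12-2c_0)\beta\big)-K .$$
This holds for every run of the procedure. Its Bayes risk is thus at least
$$\Big[\frac\tau3\Big(1+\Big(3+\frac{c_0}2\Big)\tau^2-O(\tau^3)\Big)-O(1/r)\Big]\,\mathbb E\|Mx\|_2^2. \tag{C.4}$$

**Returning to the smoothness class.** Rescale the prior so that $Y=\|Mx\|_2^2$ has mean $(1-r^{-1/4})S$. Since there is no noise, (C.4) still holds. The variable $Y$ is a sum of $r$ independent, identically distributed, non-negative Gaussian quadratic forms, so $\operatorname{Var}Y\le2S^2/r$. Chebyshev's inequality and Cauchy–Schwarz give
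$$\mathbb P(Y>S)\le2r^{-1/2},\qquad\mathbb E[Y\mathbf 1_{\{Y>S\}}]=O(Sr^{-1/4}).$$

Project the estimate onto the convex set of signals that vanish at the hubs and satisfy (1.1). When $Y\le S$, this does not increase the error. When $Y>S$, the squared error after projection is at most $4Y$, because $\|z\|_2\le\|Mz\|_2$ for signals $z$ that vanish at the hubs. Applying (C.4) to the projected estimate, we get
$$\sup_{\|Mx\|_2^2\le S}\mathbb E\|\widehat x-x\|_2^2\ge\Big[\frac\tau3\Big(1+\Big(3+\frac{c_0}2\Big)\tau^2-O(\tau^3)\Big)-O(r^{-1/4})\Big]S. \tag{C.5}$$

### C.3 Choosing the constants

Choose $\zeta\in(0,1/10)$ with $3/(1-5\zeta)\le3+c_0/8$. Then take $K$ large, and finally $r$ large. The bracket in (C.3) is then at most
$$\rho_0:=\frac\tau3\Big(1+\Big(3+\frac{c_0}4\Big)\tau^2\Big),$$
while the bracket in (C.5) is at least $\frac\tau3\big(1+(3+\frac{c_0}3)\tau^2\big)=:(1+\varepsilon')\rho_0$. None of these choices depends on the machine, on $T$ or on $n$. ∎
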